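# Differential Privacy and Byzantine Resilience Add Up When Messages Are Anonymous

Claude

*Autonomous unpublished manuscript*

## Abstract

Guerraoui, Gupta, Pinot, Rouault and Stephan showed that the classical tools for differential privacy (DP) and Byzantine resilience compose badly in distributed SGD, and proposed shuffling as a direction to explore. Later work proved that an extra cost is unavoidable when each worker protects its data alone. We show that this cost disappears when messages are anonymous and rate-limited.

We give a one-round, polynomial-time aggregation protocol that tolerates any fixed fraction of Byzantine workers below one half, and is private against a server colluding with all of them. With $n$ workers, $f$ of them Byzantine, and under mild size conditions, its squared error is
$$O\left(\frac fn\,\sigma^2+\frac{d\,\Delta^2\log(1/\delta)}{n^2\epsilon^2}\right).$$
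Here $d$ is the dimension, $\sigma^2$ is the unknown variance of the honest gradients, and $\Delta$ is their sensitivity. The first term is the optimal cost of resilience without privacy. The second is the optimal cost of privacy with a *trusted* server and no faults. We deduce the corresponding rates for strongly convex and non-convex learning.

## 1 Introduction

In distributed machine learning, $n$ workers train a common model with $d$ parameters while keeping their data local. The usual method is stochastic gradient descent (SGD): at each step, the workers compute gradients, and a server aggregates them to update the model. This exposes the system to two threats.

**Byzantine Gradients.** Up to $f$ workers may send arbitrary messages [11]. Robust aggregation rules limit the damage. The best ones recover the honest average with squared error $O(f/n)$ times the variance of the honest gradients, which is optimal [1, 25].

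**Data Privacy.** Gradients leak training data. Suppose that changing the protected data moves one gradient by at most $\Delta$. A trusted server can ensure $(\epsilon,\delta)$-DP by adding to the average a noise of norm $O(\xi\Delta)$, where
$$\xi=\frac{\sqrt{d\log(2/\delta)}}{n\epsilon}.\tag{1}$$
This is also optimal [30].

**Problem Statement.** Guerraoui et al. [22] asked whether both protections can be obtained when the server is curious. For classical rules with local noise and a constant Byzantine fraction, they showed that the standard resilience criterion requires batches of size $\Omega(\sqrt d)$ at every worker. Allouah et al. [2] then proved a *trilemma*: under local privacy, the error contains a third term caused by the combination of the two requirements. Secrets shared between workers reduce the cost, but the resulting bound [3] is still $f+1$ times that of a trusted server.

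One of the directions left open in [22] is *shuffling*, in which the server receives messages without the identities of their senders. Shuffling improves privacy, but it seems to work against resilience. Robust rules compare workers with one another, and anonymity prevents such comparisons. Moreover, Asi et al. [4] proved that a large class of accurate shuffle protocols is fragile in high dimension. We ask whether anonymous messages nevertheless allow one to pay only the sum of the two optimal costs.

**Contributions.** We show that they do.

**Theorem (Informal).** *For any fixed Byzantine fraction below $1/2$, a one-round shuffle protocol is $(\epsilon,\delta)$-DP against the server and all Byzantine workers together, and has squared error $O(\frac fn\sigma^2+\xi^2\Delta^2)$. It does not need to know the variance $\sigma^2$ of the honest gradients.*

The error bound hides no logarithmic factor. The protocol needs only logarithmically many message quotas, and uses no shared secrets or proofs of validity. When $f=\Theta(n)$, each worker sends $\tilde O(1+d/n)$ bits. We also prove the following.

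- When a worker's whole input is protected, privacy costs as much as $\tilde O(\sqrt d/\epsilon)$ additional Byzantine workers (Theorem 2).
- A single shuffler with a single quota suffices to sum unit vectors with the optimal error $O(f+\sqrt{d\log(1/\delta)}/\epsilon)$ (Theorem 3). Thus the fragility proved in [4] does not extend to all shuffle protocols.
- For strongly convex learning, the privacy cost is that of a trusted server, and the third term of the trilemma vanishes (Theorem 4 and Table 1).

| Setting | Terms due to privacy |
|---|---|
| Local noise [2] | $d/n+f/n$ |
| Pairwise shared secrets [3] | $(f+1)d/n^2+f/n$ |
| Trusted server [32] | $d/n^2$ |
| **Anonymous messages (this paper)** | $d/n^2$ |

*Table 1: Training error due to privacy for well-conditioned strongly convex costs, in units of $\Delta^2\log(1/\delta)/\epsilon^2$. Every bound also has a heterogeneity term. The bounds of [3, 32] are stated for worker-level privacy.*

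## 2 Background

### 2.1 Byzantine Aggregation

Fix $\gamma\in(0,1/2)$ and let $1\le f\le(1/2-\gamma)n$. The symbols $C,C_0,C_1,c$ and $O(\cdot)$ involve positive constants depending only on $\gamma$. Norms are Euclidean.

Let $H$ be an unknown, fixed set of $h=n-f$ honest workers. If fewer than $f$ workers are faulty, any $h$ honest ones can serve as $H$. Worker $i\in H$ holds $x_i\in\mathbb R^d$.

**Assumption 1 (Bounded norm).** $\|x_i\|\le G$ for all $i\in H$.

We make no distributional assumption. Define
$$\bar x_H=\frac1h\sum_{i\in H}x_i,\qquad \sigma_H^2=\frac1h\sum_{i\in H}\|x_i-\bar x_H\|^2 .$$
The server must estimate $\bar x_H$. Our accuracy guarantees hold even if the Byzantine workers see all honest inputs and messages before choosing their own.

### 2.2 Differential Privacy with Anonymous Messages

A *shuffler with quota $k$* accepts at most $k$ messages from each worker and gives their multiset to the server [4, 10, 16]. It does not inspect their contents. Some quota is necessary, since otherwise one worker could impersonate a majority. Using $L$ shufflers in parallel amounts to keeping $L$ counters per worker.

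Two tuples of honest inputs are *adjacent* if they differ in one vector, by at most $\Delta\le2G$. If $x_i$ averages $b$ gradients of norm at most $G$, then $\Delta=2G/b$ protects one sample, as in [22]. The choice $\Delta=2G$ protects a whole worker.

Let $\epsilon\in(0,1)$ and $\delta\in(0,1/2)$. Let $\mathcal M(x)$ be the list of multisets submitted by the workers of $H$. A protocol is *$(\epsilon,\delta)$-DP* if
$$\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]+\delta$$
for all adjacent $x,x'$ and all events $O$. The joint view of the server and the Byzantine workers is a post-processing of $\mathcal M(x)$, so this definition covers their collusion [5].

Let $R\ge1$ bound the total number of shuffles in an execution, and put $\Lambda=\log(8n^3R/\delta)$.

**Assumption 2 (Size).** For a sufficiently large constant $C_0$,
$$n\ge \frac{C_0\log(2/\delta)}{\epsilon}\qquad\text{and}\qquad d\ge\Lambda\min\left\{n,\ \frac{C_0\Lambda R\log(2/\delta)}{\epsilon^2}\right\}.$$

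For one aggregation, $R$ is logarithmic, so the second condition holds once $d\ge\mathrm{polylog}/\epsilon^2$. Smaller vectors can be padded with zeros.

## 3 Compatibility of Byzantine Resilience and DP (General Setting)

### 3.1 The Protocol

The protocol rests on three ideas. First, workers report random coordinates of an error-correcting encoding of their inputs. The quota then limits the corruption in $\ell_1$ norm, which is a kind of error that the server can correct. Second, each coordinate is quantized and reduced modulo a constant. The server can thus center the reports at an estimate that it chooses *after* receiving them. Third, the number of reports is Poisson, so that the sampling noise also provides privacy.

The encoding uses a fixed public matrix.

**Lemma 1.** *There are $a_1,\dots,a_D\in\mathbb R^d$, with $d\le D=O(d)$, such that for every $v\in\mathbb R^d$ and every $J\subseteq[D]$ with $|J|\ge\gamma D/4$,*
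$$\frac1D\sum_{j=1}^D\langle a_j,v\rangle^2\le\|v\|^2,\tag{2}$$
$$\frac1D\sum_{j\in J}|\langle a_j,v\rangle|\ge2^{-9}\gamma^2\|v\|.\tag{3}$$
*Independent $\mathcal N(0,I_d/4)$ vectors have these properties with probability at least $1-2e^{-d}$.*

**Parameters.** Set the constants
$$\theta=2^{-19}\gamma^3,\qquad M=2\lceil\theta^{-2}\rceil,\qquad\beta=\frac{\gamma}{2M}.$$
The protocol takes a number of levels $L$ and a coefficient $\kappa$ with $\min\{f/n,\theta^2\}\le\kappa\le\theta^2$. Put
$$N=\max\left\{\frac{16M}{\kappa^2},\frac{32h\Lambda}{\gamma^2D}\right\},\qquad\nu=\frac{ND}h,\qquad k=\lfloor(1+\gamma)\nu\rfloor .$$
Level $\ell\in\{0,\dots,L-1\}$ has its own shuffler with quota $k$. Its radius, window and quantization step are
$$r_\ell=2^{-\ell}G,\qquad W_\ell=\theta r_\ell/\kappa,\qquad s_\ell=2W_\ell/M.$$

**Worker $i$.** Independently for every level $\ell$:

1. Create $\mathrm{Poisson}(\nu)$ independent messages $(j,z)$. For each, draw $j$ uniformly from $[D]$, round $\langle a_j,x_i\rangle/s_\ell$ randomly and without bias to a neighboring integer, and let $z$ be the result modulo $M$.
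2. Add $\mathrm{Poisson}(\gamma\nu/2)$ independent uniform messages from $[D]\times\mathbb Z_M$.
3. Submit these messages, keeping only $k$ if there are more.

**Server.** Start from $\hat x_0=0$. For $\ell=0,\dots,L-1$, let $X_{jz}$ count the copies of $(j,z)$ received at level $\ell$, ignoring malformed messages. Write $[u]$ for the representative of $u$ modulo $2W_\ell$ in $[-W_\ell,W_\ell)$.

1. *Unwrap.* For each $j$, let $Y_j$ be the measure that puts mass $(X_{jz}/N-\beta)_+$ at the point $[zs_\ell-\langle a_j,\hat x_\ell\rangle]$, for each $z\in\mathbb Z_M$. If its mass is less than one, add the deficit at $0$. Write the resulting mass as $1+\tau_j$.
2. *Discard crowded directions.* Let $J=\{j:\tau_j\le1-\gamma/2\}$.
3. *Trim.* For $j\in J$, remove mass $\tau_j$ from each end of $Y_j$, and let $y_j$ be the mean of what remains.
4. *Fit.* Find $v$ minimizing $\sum_{j\in J}|y_j-\langle a_j,v\rangle|$. Project $v$ onto the ball of radius $r_\ell$ around $0$, and add the result to $\hat x_\ell$ to obtain $\hat x_{\ell+1}$.

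The output is $\hat x=\hat x_L$. All messages are sent at once, since the workers never use $\hat x_\ell$. The server's main task is to solve $L$ linear programs, each with $O(d)$ variables and constraints.

### 3.2 Guarantees

The analysis consists of two lemmas, proved in full in Appendices A and B. Both are stated under Assumptions 1 and 2.

**Lemma 2 (Accuracy).** *With probability at least $1-(n+1)Le^{-\Lambda}$, for every choice of Byzantine messages,*
$$\|\hat x-\bar x_H\|\le\max\left\{3\theta^{-2}\sqrt\kappa\,\sigma_H,\ 2^{-L}G\right\}.$$

*Sketch of proof.* At a level with window $W$, Byzantine messages and sampling noise cause error $O(\kappa W)$. Honest values that wrap around the window cause error $O((\sigma_H^2+r_\ell^2)/W)$. With our constants, each level halves the error bound as long as $r_\ell\gg\sqrt\kappa\,\sigma_H$. Later levels may be useless, but their corrections are bounded by a geometric series. Hence the server need not know where to stop. ∎

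**Lemma 3 (Privacy).** *There is a constant $C_1\ge1$ such that $T$ adaptively chosen runs, with $L_1,\dots,L_T$ levels and $\sum_tL_t\le R$, are jointly $(\epsilon,\delta)$-DP whenever*
$$C_1^2\,\xi^2\sum_{t=1}^T\min\left\{\frac{L_t}{\kappa^2},\ \frac{4^{L_t}\Delta^2}{G^2}\right\}\le1.\tag{4}$$

*Sketch of proof.* The honest counts are independent Poisson variables with means $\Omega(N)$. A level therefore has Rényi cost of order $(ND/n^2)\min\{1,\Delta^2/s_\ell^2\}$. In the second bound the finest level dominates, and $\kappa$ cancels between $N$ and $s_\ell^2$. ∎

This cancellation makes the price of privacy independent of $f$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with $R=\max\{1,L\}$, where*
$$\kappa=\min\{f/n,\theta^2\},\qquad L=\max\left\{0,\left\lfloor\log_2\frac{G}{C_1\xi\Delta}\right\rfloor\right\}.$$
*Then the protocol is $(\epsilon,\delta)$-DP. With probability at least $1-\delta$, for every choice of Byzantine messages,*
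$$\|\hat x-\bar x_H\|^2\le C\left(\frac fn\,\sigma_H^2+\frac{d\,\Delta^2\log(2/\delta)}{n^2\epsilon^2}\right).\tag{5}$$
*Each worker sends $O(L(dn/f^2+\Lambda))$ messages of $O(\log d)$ bits. If $\Delta=2G/b$, then $L\le\log_2(nb)$.*

*Proof.* The choice of $L$ ensures (4) with $T=1$, and also $2^{-L}G\le2C_1\xi\Delta$. Apply Lemmas 2 and 3. The number of messages is at most $Lk$, and $\kappa=\Theta(f/n)$. The last claim follows from $\xi\ge1/n$. ∎

Using the other bound in (4), we can make the additive error exponentially small in $L$.

**Theorem 2.** *Let $\Delta=2G$, and let $L\ge1$ satisfy $C_1\sqrt L\,\xi\le\theta^2$. Suppose that Assumptions 1 and 2 hold with $R=L$, and take $\kappa=\min\{\theta^2,f/n+C_1\sqrt L\,\xi\}$. Then the protocol is $(\epsilon,\delta)$-DP. With probability at least $1-\delta$, for every choice of Byzantine messages,*
$$\|\hat x-\bar x_H\|^2\le C\,\frac{f+\sqrt{Ld\log(2/\delta)}/\epsilon}{n}\,\sigma_H^2+4^{-L}G^2 .$$

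*Proof.* Since $\kappa\ge C_1\sqrt L\,\xi$, condition (4) holds. Apply Lemmas 2 and 3. ∎

The levels serve to adapt to $\sigma_H$. If the error is measured against $G$, a simpler protocol with one shuffler suffices.

**Theorem 3.** *Let $\Delta=2G$ and $R=1$. Suppose that Assumption 1 holds and that $n\ge C_0\log(2/\delta)(\sqrt d/\epsilon+\Lambda/\epsilon^2)$. There is a one-round, polynomial-time, $(\epsilon,\delta)$-DP protocol with a single shuffler of quota $O(n\epsilon^2)$ such that, under any attack,*
$$\mathbb E\|\hat x-\bar x_H\|^2\le CG^2\left(f^2/n^2+\xi^2\right).$$

The proof is in Appendix C. For the sum of unit vectors, the attack thus adds $O(f^2)$ to the squared error. If the server instead adds up the messages of a single shuffler, an attack can add $\Omega(fd/\log^2(nd))$ when $\delta<1/(nd)$ [4, Theorem 1.5].

### 3.3 Optimality

The following consequence of known lower bounds is proved in Appendix D.

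**Proposition 1.** *Let $e^{-cd}\le\delta\le(\epsilon/d)^2$ and $\sigma>0$. For every $(\epsilon,\delta)$-DP estimator, even one run by a trusted server, there are inputs satisfying Assumption 1 with $\sigma_H\le\sigma$, and an attack, such that with probability at least $1/100$,*
$$\|\hat x-\bar x_H\|^2\ge c\min\left\{\frac fn\sigma^2,\frac{f^2}{n^2}G^2\right\}+c\min\left\{\xi^2\Delta^2,\ \xi\sigma^2,\ G^2\right\}.$$

Consider the nontrivial regime $\xi\Delta\le G$. Theorem 1 is minimax optimal up to a constant for all $\sigma$ with $\xi\Delta^2\le\sigma^2\le(f/n)G^2$, simultaneously. When $\sigma^2$ is below both endpoints, Theorem 2 is optimal up to the factor $\sqrt L$ and the term $4^{-L}G^2$. Theorem 3 is optimal for $\sigma=G$.

**Remark 1.** In the model of [22], honest gradients are i.i.d. copies of a vector $G_t$ with mean $\nabla Q(w_t)$. Since $\|\hat x\|\le2G$, Theorem 1 gives
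$$\mathbb E\|\hat x-\nabla Q(w_t)\|^2\le C\left(\frac fn\,\mathbb E\|G_t-\mathbb EG_t\|^2+\frac{dG^2\log(2/\delta)}{(nb)^2\epsilon^2}+\delta G^2\right).$$
The angle condition of $(\alpha,f)$-Byzantine resilience [11] holds once the right side is at most $\sin^2\alpha\,\|\nabla Q(w_t)\|^2$. The requirement of order $\sqrt d$ thus falls on the *total* batch size $nb$, as it does for a trusted server without faults.

## 4 Learning with Byzantine Resilience and DP: Strongly Convex and Non-Convex Costs

We now account for privacy over the whole training. Worker $i$ holds $m$ samples and has empirical cost $Q_i$ on a closed convex set $\mathcal W$. Per-sample gradients have norm at most $G$ on $\mathcal W$. We take $\Delta=2G/m$ to protect a sample, or $\Delta=2G$ to protect a worker. The goal is to minimize $Q=\frac1h\sum_{i\in H}Q_i$, whose infimum on $\mathcal W$ is $Q^*$.

**Assumption 3 (Smoothness and heterogeneity).** $\nabla Q$ is $\mu$-Lipschitz, and for all $w\in\mathcal W$,
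$$\frac1h\sum_{i\in H}\|\nabla Q_i(w)-\nabla Q(w)\|^2\le\zeta^2 .$$

At step $t$, the workers run the protocol on $x_i=\nabla Q_i(w_t)$, with $\kappa=\min\{f/n,\theta^2\}$ and $L_t$ levels. From its output $g_t$, the server computes
$$w_{t+1}=\mathrm{Proj}_{\mathcal W}\big(w_t-g_t/(2\mu)\big).$$

**Theorem 4.** *Suppose that Assumption 3 holds, and that Assumption 2 holds with $R=T\log_2(nm)$ for the value of $T$ below. For suitable $L_1,\dots,L_T$, the entire execution is $(\epsilon,\delta)$-DP, and the following holds with probability at least $1-\delta$ under any attack.*

*(a) If $Q$ is $\lambda$-strongly convex and $T=\lceil\frac{6\mu}\lambda\log(2+\frac G{\xi\Delta})\rceil$, then*
$$Q(w_{T+1})-Q^*\le C\left(\frac fn\cdot\frac{\zeta^2}\lambda+\frac{\mu}{\lambda^2}\cdot\frac{d\,\Delta^2\log(2/\delta)}{n^2\epsilon^2}\right).$$

*(b) If $\mathcal W=\mathbb R^d$, $Q(w_1)-Q^*\le Q_0$ with $Q_0>0$, and $T=\lceil\sqrt{\mu Q_0}/(\xi\Delta)\rceil$, then*
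$$\frac1T\sum_{t=1}^T\|\nabla Q(w_t)\|^2\le C\left(\frac fn\,\zeta^2+\sqrt{\mu Q_0}\;\xi\Delta\right).$$

*Sketch of proof.* Giving step $t$ a share $\pi_t$ of the budget (4) yields squared gradient error $O(\frac fn\zeta^2+\xi^2\Delta^2/\pi_t)$. We insert this into a descent inequality that allows adversarial errors. Geometrically increasing shares give (a), and equal shares give (b). The details are in Appendix E. ∎

Up to the condition number $\mu/\lambda$, the terms in (a) are the known lower bounds for resilient learning without privacy [25] and for private learning with a trusted server [7, 30]. The privacy term in (b) is the usual rate of private gradient descent with a trusted server.

## 5 Related Work

Under local privacy, the conflict between the two goals is established in [2, 15, 22]. Our results avoid these limits because a worker's messages are protected together with those of the other honest workers. CafCor [3] uses correlated noise from pairwise secrets, and Xiang et al. [32] obtain optimal worker-level rates with a trusted server. The bounds of [2, 3] are stronger than ours in one respect: they measure heterogeneity by the top eigenvalue of the covariance, while we use its trace, as do [1, 25, 32]. A trusted server can also be emulated by interactive secure computation [8, 18] or by several non-colluding servers [17].

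The shuffle model originates in [10, 16, 20]. Robust shuffle privacy [5] preserves privacy under corruptions, but does not require accuracy under attack. The closest work is that of Asi et al. [4]. Besides their negative result for summation protocols, they obtain robustness relative to the norm bound $G$ using order $d$ separately rate-limited shufflers. Theorem 3 needs one shuffler, and Theorem 1 adapts to the variance with logarithmically many. Recent defenses against poisoning in the shuffle model include [26, 31] and RAIN [27], which uses two non-colluding servers. We are not aware of an earlier one-round protocol in this model that achieves (5).

Several of our ingredients are known. Uniform cover messages are the privacy blanket of [6]. Poisson noise appears in [21], and privacy from sampling or compression noise in [13, 14]. Error correction by $\ell_1$ minimization comes from [12, 19], and Lemma 1 is a standard Kashin-type property of Gaussian matrices. Modular quantization with side information is used in [28], and residues at dyadic scales in [23]. Shrinking balls, centered clipping and trimmed means appear in [9], [24] and [33], respectively. Our contribution is an encoding that lets the server perform robust recentering on anonymous counts, with no feedback to the workers and no loss in the privacy rate.

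## 6 Concluding Remarks

With anonymous, rate-limited messages, privacy and Byzantine resilience cost no more than the sum of their separate optimal costs. The remaining dependence on the model size is one that a trusted server also faces.

Our constants are large and unoptimized, and we make no claim about practical performance. We leave three questions open. Can (5) be achieved in one round with a single quota? Can the trace of the covariance be replaced by its top eigenvalue? Can the condition number be removed from Theorem 4(a)?

## Appendix A: Proofs of Accuracy

**Proof of Lemma 1.** Let $p=\gamma/4$ and $D=\lceil16p^{-2}\log(96/p^2)\,d\rceil$. A standard Gaussian $D\times d$ matrix has operator norm above $\sqrt D+\sqrt d+t$ with probability at most $e^{-t^2/2}$. Since $D\ge4d$, property (2) fails with probability at most $e^{-D/8}$.

For a unit vector $u$, we have $\Pr[|\langle a_j,u\rangle|<p/8]\le p/4$. By Hoeffding's inequality, at most $pD/2$ indices satisfy this inequality, except with probability $e^{-p^2D/8}$. When this holds, every $J$ of size at least $pD$ has $\frac1D\sum_{j\in J}|\langle a_j,u\rangle|\ge p^2/16$.

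Take a union bound over a $(p^2/32)$-net of the sphere, of size at most $(96/p^2)^d$. The failure probability is at most $e^{-p^2D/16}\le e^{-d}$. By (2), passing from the net to any unit vector loses at most $p^2/32$. This leaves $p^2/32=2^{-9}\gamma^2$. ∎

**The honest counts.** Let $p_z(u)$ be the probability that the random rounding of $u$ equals $z$ modulo $M$. Fix a level and omit its index. By Poisson splitting, the honest counts $X^H_{jz}$ before truncation to the quota are independent Poisson variables with means
$$\eta_{jz}=N(P_j(z)+\beta),\qquad P_j(z)=\frac1h\sum_{i\in H}p_z(\langle a_j,x_i\rangle/s).\tag{6}$$
Put $e_j=\frac1N\sum_z|X^H_{jz}-\eta_{jz}|$. Call the level *good* if no honest worker exceeds its quota and $\frac1D\sum_je_j\le\kappa$.

**Lemma 4.** *Each honest worker exceeds a given quota with probability at most $e^{-\Lambda}$. A level is good with probability at least $1-(n+1)e^{-\Lambda}$.*

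*Proof.* For $X\sim\mathrm{Poisson}(\eta)$ and $|t|\le1$, we have $\mathbb Ee^{t(X-\eta)}\le e^{\eta t^2}$. A worker creates a Poisson number of messages with mean $(1+\gamma/2)\nu\le2\nu$. Taking $t=\gamma/8$, this number exceeds $(1+\gamma)\nu$ with probability at most $e^{-\gamma^2\nu/32}\le e^{-\Lambda}$.

Next, $\sum_{j,z}\eta_{jz}\le2ND$. For fixed signs, taking $t=\kappa/4$ gives
$$\Pr\Big[\sum_{j,z}\pm(X^H_{jz}-\eta_{jz})>\kappa ND\Big]\le e^{-\kappa^2ND/8}\le e^{-2DM}.$$
A union bound over the $2^{DM}$ sign patterns gives at most $e^{-DM}\le e^{-d}\le e^{-\Lambda}$. ∎

**Lemma 5 (Trimming).** *Let $P$ be a probability measure on $[-W,W]$ with mean $\bar u$, and let $A=\mathbb E_P|u-\bar u|$. Let $Y$ be a measure on the same interval, of mass $1+\tau$ with $0\le\tau<1$. Suppose that $P\wedge Y$ has mass at least $1-e$ and that $\tau\le B+e$, where $B,e\ge0$. Then the mean $y$ of $Y$ after removing mass $\tau$ from each end satisfies*
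$$(1-\tau)|y-\bar u|\le\min\{2WB,A\}+4We .$$

*Proof.* Choose a probability measure $P'$ with $P\wedge Y\le P'\le Y$. Its total variation distance from $P$ is at most $e$, so
$$|\mathbb E_{P'}u-\bar u|\le2We,\qquad\mathbb E_{P'}|u-\bar u|\le A+2We.$$
The distribution functions satisfy $F_{P'}\le F_Y\le F_{P'}+\tau$. Hence the quantile functions satisfy
$$F_{P'}^{-1}(t-\tau)\le F_Y^{-1}(t)\le F_{P'}^{-1}(t)\qquad(\tau<t<1).$$
Now $(1-\tau)(y-\bar u)=\int_\tau^1(F_Y^{-1}-\bar u)$. This quantity lies between the integrals of $F_{P'}^{-1}-\bar u$ over $[0,1-\tau]$ and over $[\tau,1]$.

Each of these two integrals has absolute value at most $A+2We$. Each also differs by at most $2W\tau$ from the integral over $[0,1]$, and so has absolute value at most $2We+2W(B+e)$. ∎

**Lemma 6 (One level).** *Suppose that level $\ell$ is good, $\|\hat x_\ell-\bar x_H\|\le r_\ell$, and $\sqrt\kappa\,\sigma_H\le\theta^2r_\ell$. Then $\|\hat x_{\ell+1}-\bar x_H\|\le r_\ell/2$ for every choice of Byzantine messages.*

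*Proof.* The argument is deterministic, so $\hat x_\ell$ may depend on all messages. Write $r,W,s$ for the parameters of the level, and let $v^*=\bar x_H-\hat x_\ell$.

*Step 1: many directions are kept.* Let $NB_j$ be the number of Byzantine messages with first entry $j$. The quota and the bound $f\le(1/2-\gamma)n$ give
$$\frac1D\sum_jB_j\le(1+\gamma)\frac fh\le\min\left\{1-\gamma,\frac{2f}n\right\}.\tag{7}$$
Identify $P_j$ with its image under $z\mapsto[zs-\langle a_j,\hat x_\ell\rangle]$. By (6), the vector $(X_{jz}/N-\beta)_z$ is the sum of $P_j$, a nonnegative vector of mass $B_j$, and a vector of $\ell_1$ norm $e_j$. Therefore $P_j\wedge Y_j$ has mass at least $1-e_j$, and $0\le\tau_j\le B_j+e_j$.

Since $\kappa\le\gamma/4$, the average of the $\tau_j$ is at most $1-3\gamma/4$. Markov's inequality gives
$$\frac{|J|}D\ge1-\frac{1-3\gamma/4}{1-\gamma/2}\ge\frac\gamma4 .$$

*Step 2: wrapping causes little bias.* Draw $I$ uniformly from $H$. Let $U_j$ be $s$ times the random rounding of $\langle a_j,x_I\rangle/s$, minus $\langle a_j,\hat x_\ell\rangle$. Then $\mathbb EU_j=\langle a_j,v^*\rangle$, and $[U_j]$ has law $P_j$.

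Put $u_j=\langle a_j,x_I-\hat x_\ell\rangle$, so that $|U_j-u_j|\le s\le W/2$. If $|u_j|<W/2$, then $[U_j]=U_j$. Otherwise,
$$|[U_j]-U_j|\le W+|u_j|+s\le4|u_j|\le8u_j^2/W.$$
Let $\phi_j=\mathbb E|[U_j]-U_j|$. By (2),
$$\bar\phi:=\frac1D\sum_j\phi_j\le\frac8W\,\mathbb E\|x_I-\hat x_\ell\|^2\le\frac{8(\sigma_H^2+r^2)}W .$$
The mean of $P_j$ is within $\phi_j$ of $\langle a_j,v^*\rangle$. The mean absolute deviation $A_j$ of $P_j$ satisfies
$$A_j\le\mathbb E|U_j-\mathbb EU_j|+2\phi_j\le s+\mathbb E|\langle a_j,x_I-\bar x_H\rangle|+2\phi_j .$$
By (2) and Cauchy–Schwarz, $\frac1D\sum_jA_j\le s+\sigma_H+2\bar\phi$.

*Step 3: the residuals are small.* Apply Lemma 5 to each $j\in J$, where $1-\tau_j\ge\gamma/2$. An average of minima is at most the minimum of the averages. Using (7), we obtain
$$\begin{aligned}\frac1D\sum_{j\in J}|y_j-\langle a_j,v^*\rangle|&\le\bar\phi+\frac2\gamma\left(\min\left\{\frac{4fW}n,\ s+\sigma_H+2\bar\phi\right\}+4\kappa W\right)\\&\le\frac{40}\gamma\left(\min\left\{\frac{fW}n,\ s+\sigma_H\right\}+\frac{\sigma_H^2}W+\frac{r^2}W+\kappa W\right).\end{aligned}$$
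Each of the last three terms in parentheses is at most $\theta r$, because $W=\theta r/\kappa$, $\kappa\le\theta^2$ and $\kappa\sigma_H^2\le\theta^4r^2$.

If $\kappa\ge f/n$, the minimum is at most $\kappa W=\theta r$. Otherwise $\kappa=\theta^2$. In that case $s=2r/(\theta M)\le\theta r$ and $\sigma_H\le\theta r$, so the minimum is at most $2\theta r$. In both cases, the left side is at most $200\theta r/\gamma$.

*Step 4: decoding.* The minimizer $v$ has total residual no larger than that of $v^*$. By (3) and the triangle inequality,
$$2^{-9}\gamma^2\|v-v^*\|\le400\,\theta r/\gamma .$$
Our choice of $\theta$ gives $\|v-v^*\|\le r/2$. Since $\|v^*\|\le r$, the projection does not increase this distance. ∎

**Proof of Lemma 2.** By Lemma 4, all levels are good with the stated probability. Initially, $\|\hat x_0-\bar x_H\|\le G=r_0$. If $\sqrt\kappa\,\sigma_H\le\theta^2r_\ell$ for all $\ell<L$, then Lemma 6 gives final error at most $2^{-L}G$.

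Otherwise, let $\ell$ be the first level at which this inequality fails. Lemma 6 gives $\|\hat x_\ell-\bar x_H\|\le r_\ell$. The remaining corrections have total length at most $\sum_{\ell'\ge\ell}r_{\ell'}\le2r_\ell$. The final error is thus at most $3r_\ell<3\theta^{-2}\sqrt\kappa\,\sigma_H$. ∎

## Appendix B: Proofs of Privacy

We use two facts about the Rényi divergence $\mathrm D_q$ of order $q>1$ [29]. Uniform bounds on $\mathrm D_q$ add under adaptive composition. A bound $\mathrm D_q\le\epsilon'$ for all adjacent inputs implies $(\epsilon'+\frac{\log(1/\delta')}{q-1},\delta')$-DP for every $\delta'\in(0,1)$. Set
$$q=1+\frac{2\log(2/\delta)}\epsilon\le\frac{3\log(2/\delta)}{\epsilon},\qquad\rho=\frac{\epsilon^2}{12\log(2/\delta)}.$$

**Lemma 7.** *Suppose that in run $t$, given the past and before truncation, the honest counts are independent Poisson variables. Suppose that their means $\eta,\eta'$ under adjacent data always satisfy $|\eta/\eta'-1|\le1/q$ in every entry, and*
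$$\sum\frac{(\eta-\eta')^2}{\eta'}\le V_t,$$
*where the $V_t$ are fixed numbers with $\sum_tV_t\le\rho$. If truncation occurs with probability at most $\delta/8$, then the execution is $(\epsilon,\delta)$-DP.*

*Proof.* For one entry, put $\omega=\eta/\eta'-1$. Direct summation and Taylor's theorem give
$$\mathrm D_q\big(\mathrm{Poisson}(\eta)\,\|\,\mathrm{Poisson}(\eta')\big)=\eta'\,\frac{(1+\omega)^q-1-q\omega}{q-1}\le\frac q2\,\eta'\omega^2e^{q|\omega|}\le2q\,\eta'\omega^2 .$$
Without truncation, the execution therefore has divergence at most $2q\rho\le\epsilon/2$, and is $(\epsilon,\delta/2)$-DP. Truncation changes each law by at most $\delta/8$ in total variation. This adds at most $(1+e^\epsilon)\delta/8\le\delta/2$ to the second parameter. ∎

**Proof of Lemma 3.** By Lemma 4, truncation has probability at most $nRe^{-\Lambda}\le\delta/8$.

The map $u\mapsto(p_z(u))_z$ is continuous and piecewise linear, with values in the probability simplex. On each piece, its derivative has one entry $1$, one entry $-1$, and zeros elsewhere. Hence
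$$\sum_z(p_z(u)-p_z(u'))^2\le2\min\{1,(u-u')^2\}.$$
Change one honest input by at most $\Delta$. Every mean in (6) is at least $N\beta$ and changes by at most $N/h$. By Assumption 2, $|\eta/\eta'-1|\le1/(\beta h)\le1/q$. Moreover, by (2), level $\ell$ satisfies
$$\sum_{j,z}\frac{(\eta_{jz}-\eta'_{jz})^2}{\eta'_{jz}}\le\frac{2ND}{\beta h^2}\min\left\{1,\frac{\Delta^2}{s_\ell^2}\right\}.$$
We have $ND=O(d/\kappa^2+n\Lambda)$ and $s_\ell=\Theta(2^{-\ell}G/\kappa)$. Summing over the levels, we may take
$$V_t=C\left(\frac d{n^2\kappa^2}+\frac\Lambda n\right)\min\left\{L_t,\ \frac{\kappa^24^{L_t}\Delta^2}{G^2}\right\}.$$
If $d\ge n\Lambda$, the term $\Lambda/n$ is at most $d/(n^2\kappa^2)$. Otherwise, Assumption 2 gives $n>d/\Lambda\ge C_0\Lambda R/(12\rho)$. The total contribution of that term is then at most $C\Lambda R/n\le\rho/2$, for large $C_0$. Since $d/n^2=12\rho\,\xi^2$, in both cases
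$$\sum_tV_t\le\frac\rho2+C\rho\,\xi^2\sum_t\min\left\{\frac{L_t}{\kappa^2},\frac{4^{L_t}\Delta^2}{G^2}\right\}.$$
For large $C_1$, condition (4) bounds this by $\rho$, and Lemma 7 applies. ∎

## Appendix C: Proof of Theorem 3

Use the vectors of Lemma 1, with $N=\rho h^2/(4D)$, $\nu=ND/h=\rho h/4$, and quota $\lfloor7\nu\rfloor$. The hypothesis on $n$ gives $\nu\ge\Lambda$. Independently for each $j\in[D]$ and $z\in\{-1,1\}$, worker $i$ creates a Poisson number of copies of $(j,z)$, with mean
$$\frac Nh\left(1+\frac{(z\langle a_j,x_i\rangle)_+}G\right).$$
It truncates its messages to the quota. The server sets $y_j=G(X_{j,1}-X_{j,-1})/N$, minimizes $\sum_j|y_j-\langle a_j,v\rangle|$, and projects the minimizer onto the ball of radius $G$.

*Truncation.* By (2), a worker's total count is Poisson with mean at most $3\nu$. It exceeds $7\nu$ with probability at most $e^{3(e-1)\nu-7\nu}\le e^{-\Lambda}$.

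*Privacy.* Every honest count has mean at least $N$. Replace $x_i$ by $x_i'$. The absolute changes in the two means with index $j$ sum to $N|\langle a_j,x_i-x_i'\rangle|/(hG)$. By (2) and the hypothesis on $n$,
$$|\eta/\eta'-1|\le\frac{2\sqrt D}h\le\frac1q,\qquad\sum\frac{(\eta-\eta')^2}{\eta'}\le\frac{4ND}{h^2}=\rho.$$
Lemma 7 applies.

*Accuracy.* Before truncation, the honest contribution to $y_j$ is $\langle a_j,\bar x_H\rangle+Z_j$, where $\mathbb EZ_j=0$ and $\frac1D\sum_j\mathbb EZ_j^2\le3G^2/N$. The Byzantine contributions have average absolute value at most $7Gf/h$. If no truncation occurs, the argument of Step 4 above, with $J=[D]$, gives
$$\|\hat x-\bar x_H\|\le C\Big(\frac{Gf}h+\frac1D\sum_j|Z_j|\Big).$$
Square and take expectations, using $1/N=O(\xi^2)$. Truncation adds at most $4G^2ne^{-\Lambda}\le G^2/n^2$. ∎

## Appendix D: Proof of Proposition 1

It suffices to prove each of the two terms separately.

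*Resilience.* We use the standard argument [1, 25]. Let $h$ workers hold $0$, and let $f$ workers hold a vector $v$ of norm $\min\{G,\sigma\sqrt{h/f}\}$. All follow the protocol. The honest set could consist of the workers holding $0$, or it could contain all those holding $v$. In both cases $\sigma_H\le\sigma$, and the two means are $(f/h)\|v\|$ apart. For one of these sets, the error is at least half this distance with probability at least $1/2$.

*Privacy.* We use the following form of the lower bound of Steinke and Ullman [30, Theorem 1.1]. In the stated range of $\delta$, there is an integer $n_0=\Theta(\sqrt{d\log(1/\delta)}/\epsilon)$ such that no $(\epsilon,\delta)$-DP mechanism estimates the mean $\bar z$ of every dataset $z_1,\dots,z_{n_0}\in\{\pm d^{-1/2}\}^d$ with expected Euclidean error at most $1/10$.

Given such a dataset, pad it with zeros to form $\lceil n_0/h\rceil$ blocks of size $h$. Assign each block to $H$, one vector per worker, by an independent uniform cyclic shift. Let $x_i$ be $S$ times the sum of the vectors assigned to $i$, where
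$$S=\min\left\{\frac\Delta2,\ \frac G{\lceil n_0/h\rceil},\ \frac{\sigma}{10}\sqrt{\frac h{n_0}}\right\}.$$
The other workers use input $0$. Then $\|x_i\|\le G$, and changing one data vector gives adjacent inputs. Also, $\mathbb Ex_i=\bar x_H=(Sn_0/h)\bar z$. Independence of the shifts gives $\mathbb E\sigma_H^2\le S^2n_0/h$, so $\Pr[\sigma_H>\sigma]\le1/100$.

Suppose that, whenever $\sigma_H\le\sigma$, the error is below $Sn_0/(20h)$ with probability at least $99/100$. Project $h\hat x/(Sn_0)$ onto the unit ball. This is a private estimate of $\bar z$ with expected error at most $1/20+2\cdot2/100<1/10$, a contradiction. Finally, $n_0/h=\Theta(\xi)$ and $\Delta\le2G$ imply
$$Sn_0/h\ge c\min\{\xi\Delta,\ G,\ \sqrt\xi\,\sigma\}.\qquad∎$$

## Appendix E: Proof of Theorem 4

Given positive shares with $\sum_t\pi_t\le1$, take
$$L_t=\max\left\{0,\left\lfloor\log_2\frac{G\sqrt{\pi_t}}{C_1\xi\Delta}\right\rfloor\right\}\le\log_2(nm).$$
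Given the past, $w_t$ is fixed, and adjacent datasets produce adjacent inputs. Condition (4) holds, so the execution is private. Apply Lemma 2 at each step, conditionally on the past. With probability at least $1-\delta$, all errors $E_t=g_t-\nabla Q(w_t)$ satisfy
$$\|E_t\|^2\le C\left(\frac fn\zeta^2+\frac{\xi^2\Delta^2}{\pi_t}\right).\tag{8}$$

The point $w_{t+1}$ minimizes $\langle g_t,w-w_t\rangle+\mu\|w-w_t\|^2$ over $\mathcal W$. Combine this with smoothness and two applications of $|\langle E_t,u\rangle|\le\frac\mu2\|u\|^2+\frac1{2\mu}\|E_t\|^2$. For every $w\in\mathcal W$,
$$\begin{aligned}Q(w_{t+1})&\le Q(w_t)+\langle g_t,w_{t+1}-w_t\rangle+\mu\|w_{t+1}-w_t\|^2+\frac{\|E_t\|^2}{2\mu}\\&\le Q(w_t)+\langle\nabla Q(w_t),w-w_t\rangle+\frac{3\mu}2\|w-w_t\|^2+\frac{\|E_t\|^2}\mu .\end{aligned}\tag{9}$$

*(a)* Let $w^*$ minimize $Q$ on $\mathcal W$, and put $\chi=\lambda/(3\mu)$. Take $w=w_t+\chi(w^*-w_t)$ in (9). Strong convexity gives
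$$Q(w_{t+1})-Q^*\le(1-\chi)(Q(w_t)-Q^*)+\|E_t\|^2/\mu .$$
Choose $\pi_t=\frac\chi2(1-\chi)^{(T-t)/2}$. Then $\sum_t\pi_t\le1$ and $\sum_t(1-\chi)^{T-t}/\pi_t\le4/\chi^2$. Strong convexity also gives $Q(w_1)-Q^*\le G^2/(2\lambda)$. Unrolling the recursion with (8),
$$Q(w_{T+1})-Q^*\le e^{-\chi T}\frac{G^2}{2\lambda}+\frac C\mu\left(\frac{f\zeta^2}{n\chi}+\frac{4\xi^2\Delta^2}{\chi^2}\right).$$
By the choice of $T$, the first term is at most $\xi^2\Delta^2/(2\lambda)$. This proves (a).

*(b)* Take $\pi_t=1/T$ and $w=w_t-\nabla Q(w_t)/(3\mu)$. Summing (9) and using (8),
$$\frac1T\sum_{t=1}^T\|\nabla Q(w_t)\|^2\le\frac{6\mu Q_0}T+C\left(\frac fn\zeta^2+T\xi^2\Delta^2\right).$$
If $\xi\Delta\le\sqrt{\mu Q_0}$, the choice of $T$ gives the claim. Otherwise $T=1$, and smoothness gives $\|\nabla Q(w_1)\|^2\le2\mu Q_0\le2\sqrt{\mu Q_0}\,\xi\Delta$. ∎
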